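# Bellman Equations of Optimal Dimension with a Unique Solution for LTL and ω-Regular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning for linear temporal logic (LTL) usually evaluates a policy by a Bellman equation on the product of the environment with a deterministic or limit-deterministic automaton. This equation can have doubly exponentially many unknowns per state. Smaller linear systems are known from model checking, but they have multiple solutions, and the correct one is selected by inspecting the transition graph. We show that small size and uniqueness can be obtained together, without knowing the graph. For a formula with $n$ temporal operators, we construct a Bellman equation with fewer than $2^{n+2}$ unknowns per state and one discount factor $\gamma$. Its solution is unique, is learned by temporal-difference updates, and gives the satisfaction probability up to $O(1-\gamma)$. We prove that $2^n-1$ unknowns can be necessary. For alternating parity automata with $n$ states and $d$ priorities, the optimal number is $d^{\Theta(n)}$. This also gives a $2^{O(n\log n)}$-time model-checking algorithm for Markov chains, which is optimal under the exponential time hypothesis. Finally, for LTL, a two-discount variant of dimension $O(4^n)$ preserves the optimal satisfaction probability over all history-dependent policies.

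## 1 Introduction

Linear temporal logic (LTL) is a standard language for the long-run tasks of autonomous systems. When the environment is a known Markov decision process (MDP), probabilistic model checking computes the probability that a policy accomplishes such a task (Baier and Katoen, 2008). When the MDP is unknown, reinforcement learning (RL) has to estimate this probability from samples. Bootstrapping methods then need a Bellman equation that singles it out.

The usual equation comes from a surrogate reward on the product of the MDP with a limit-deterministic Büchi automaton (Hahn et al., 2019; Bozkurt et al., 2020; Voloshin et al., 2023). Xuan et al. (2024) showed that it can have multiple solutions when one of its two discount factors equals $1$. They restored uniqueness by fixing the solution to zero on the rejecting bottom strongly connected components (BSCCs). Later work established convergence of dynamic programming (Xuan and Wang, 2024) and developed exact learning methods for reachability (Xuan and Wang, 2026; Chang and Bansal, 2026; Palasamudram et al., 2026). All these approaches reach LTL through an automaton whose size can be doubly exponential in the formula (Sickert et al., 2016).

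For a fixed policy, model checking needs only one exponential (Courcoubetis and Yannakakis, 1995). Algorithms with this complexity use separated automata (Couvreur et al., 2003), alternating Büchi automata (Bustan et al., 2004), or unambiguous automata (Baier et al., 2023; Li et al., 2023). Their linear systems have the same defect that Xuan et al. found. They remove it by analyzing the strongly connected components of a product graph, which a model-free learner does not have.

We construct a Bellman equation that is singly exponential, has a unique solution, and depends only on the specification. We determine the optimal dimension of such an equation, within a constant factor for LTL and within a constant in the exponent for alternating parity automata. The latter result also improves model checking with a known model. To our knowledge, the best previous bound for $n$ states and $d$ priorities is $2^{n^{O(\log d)}}$, obtained by combining Bustan et al. (2004) with Daviaud et al. (2019). We obtain $d^{O(n)}$.

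The construction reads a path backward in finitely many phases. Each phase solves a recursion with multiple solutions, and the preceding phase supplies the terminal value that selects the desired one. The central step shows that a fixed list of such phases evaluates an alternating parity automaton on every infinite word. Giving each phase a geometric length then produces the Bellman equation.

Several ingredients come from earlier work. The backward recursion for LTL is the classical tableau (Vardi and Wolper, 1994). Discounted fixed points and randomly expiring temporal operators appear in de Alfaro et al. (2003) and Littman et al. (2017). Our unknowns are distributions, as in Bellemare et al. (2017), and our treatment of $\gamma=1$ uses gain and bias equations (Puterman, 1994). The parity construction adapts the recursion of Zielonka (1998), the restricted fixed points of Arnold et al. (2021), and the bounded-width argument of Kupferman and Vardi (2001).

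## 2 Preliminaries

This section fixes notation for labeled MDPs, LTL, and alternating automata.

### 2.1 Labeled Markov Decision Processes

A labeled MDP has finite sets of states $S$ and actions $A$, transition probabilities, an initial state $s_{\rm init}$, and a labeling $L:S\to\Sigma$ into a finite alphabet. A policy may use the whole history and private randomness. A path $s_0s_1\cdots$ produces the word $w=L(s_0)L(s_1)\cdots$. We write $w[i{:}j)=w_i\cdots w_{j-1}$ and $w[i{:}]=w_iw_{i+1}\cdots$.

A finite-memory policy induces a finite labeled Markov chain (MC). We denote it by $(S,P,L)$, with the memory absorbed into $S$. We write $P(s\models\varphi)$ for the probability that the word produced from $s$ satisfies $\varphi$. For LTL, the maximal satisfaction probability $P_{\max}$ from $s_{\rm init}$ is attained by a finite-memory policy (Baier and Katoen, 2008).

For maps $f_a$ indexed by letters and a word $u=a_0\cdots a_{\ell-1}$, put $f_u=f_{a_0}\circ\cdots\circ f_{a_{\ell-1}}$. Thus $f_u$ reads $u$ from right to left.

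### 2.2 Linear Temporal Logic

LTL formulas are built from $\mathrm{true}$ and atomic propositions $\alpha\in\Lambda$ using $\neg$, $\wedge$, next ($\bigcirc$), and until ($\mathsf U$). They are interpreted on infinite words over $\Sigma=2^\Lambda$. As usual, $\lozenge\psi=\mathrm{true}\,\mathsf U\,\psi$ and $\square\psi=\neg\lozenge\neg\psi$.

Let $\varphi$ have $n$ temporal operators. Let $\Theta$ consist of $\varphi$, its until subformulas, and all $\psi$ such that $\bigcirc\psi$ is a subformula. List $\Theta$ as $\theta_1,\dots,\theta_m$, with subformulas first. Then $m\le n+1$ and $\theta_m=\varphi$.

Given a letter $a$ and a vector $x\in\{0,1\}^\Theta$ of truth values at the next position, evaluate subformulas by the Boolean rules and

$$
[\alpha]=\mathbf 1\{\alpha\in a\},\qquad [\bigcirc\psi]=x(\psi),\qquad [\psi\,\mathsf U\,\chi]=[\chi]\vee\big([\psi]\wedge x(\psi\,\mathsf U\,\chi)\big).
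$$

Put $f_a(x)=([\theta_1],\dots,[\theta_m])$. Coordinate $k$ of $f_a(x)$ depends only on the first $k$ coordinates of $x$. It depends on coordinate $k$ only if $\theta_k$ is an until formula. The vector $\tau(w)$ of actual truth values satisfies

$$
\tau(w)=f_{w_0}\big(\tau(w[1{:}])\big). \tag{1}
$$

### 2.3 Alternating Parity Automata

An alternating parity automaton (APA) has a set $Q$ of $n$ states, an initial state $q_0$, priorities $\Omega:Q\to\{1,\dots,d\}$, and a positive Boolean formula $\delta(q,a)$ over $Q$ for each state and letter.

On a word $w$, two players move from position $(q,t)$ to a position $(q',t+1)$ by resolving $\delta(q,w_t)$. Eve resolves disjunctions and loses at $\mathrm{false}$. Adam resolves conjunctions and loses at $\mathrm{true}$. Eve wins an infinite play if the highest priority seen infinitely often is even. The word is accepted if she wins from $(q_0,0)$. For an APA $\varphi$ we write this as $w\models\varphi$.

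Let $G$ be a monotone map with $j$ arguments on a complete lattice. Its *nested fixed point* $\operatorname{fix}G$ is the constant $G$ if $j=0$. For $j\ge1$, it is the greatest ($j$ even) or least ($j$ odd) fixed point of

$$
\Phi(Y)=\operatorname{fix}G(\cdot,\dots,\cdot,Y).
$$

The operation $\operatorname{fix}$ is monotone in $G$. We apply it on the lattice $(2^Q)^{\mathbb N}$ of sequences of sets, ordered by pointwise inclusion. For sets $Y^1,\dots,Y^d\subseteq Q$, define

$$
G_d^a(Y^1,\dots,Y^d)=\big\{q:\ \{q':q'\in Y^{\Omega(q')}\}\text{ satisfies }\delta(q,a)\big\}.
$$

**Lemma 1** (Emerson and Jutla, 1991; Walukiewicz, 2002). *Fix $w$, and define an operator on sequences by $\mathbf G_d(Y^1,\dots,Y^d)_t=G_d^{w_t}(Y^1_{t+1},\dots,Y^d_{t+1})$. Eve wins from $(q,t)$ if and only if $q\in(\operatorname{fix}\mathbf G_d)_t$.*

## 3 Problem Formulation

We allow vector values and matrix discounts, provided that they depend only on the current label.

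**Definition 2.** A *linear surrogate of dimension $N$* for $\varphi$ assigns to each $\gamma\in(0,1)$ vectors $c,r_a\in\mathbb R^N$ and matrices $M_a\in\mathbb R^{N\times N}$, for $a\in\Sigma$, with the following property. On every finite labeled MC, the Bellman equation

$$
U(s)=r_{L(s)}+M_{L(s)}\sum_{s'}P(s,s')U(s') \tag{2}
$$

has a unique solution, and $V_\gamma(s):=c^\top U(s)$ tends to $P(s\models\varphi)$ as $\gamma\to1$.

A surrogate reward on the product with a deterministic automaton gives an equation of the form (2), with one coordinate per automaton state.

> **Problem Formulation:** Given an LTL formula or an APA, find the smallest dimension of a linear surrogate. Construct one whose solution can be learned without information about the transition graph.

Taking distributions in (1) gives a small equation. The following example shows that it has multiple solutions, and that ordinary discounting selects a wrong one.

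**Example 1.** Let $\varphi=\lozenge\square\alpha$, with $\theta_1=\lozenge\neg\alpha$ and $\theta_2=\varphi$. Then

$$
f_a(x_1,x_2)=(y,\ \neg y\vee x_2),\qquad y=\mathbf 1\{\alpha\notin a\}\vee x_1.
$$

Take the two-state MC in which a fair coin decides $\alpha$ at each step. The satisfaction probability is $0$. Every $f_a$ fixes both $(1,0)$ and $(1,1)$, so every mixture of these two vectors solves the undiscounted equation.

Discounting stops the path at a geometric time $\ell$ and starts the recursion there from $(0,0)$. For $\ell\ge1$, the resulting value of $x_2$ at time $0$ is $1$ exactly when $\alpha\in w_{\ell-1}$. The discounted equation has a unique solution, but its value tends to $1/2$.

## 4 Overview of Main Results

The difficulty in Example 1 is that the inner and outer operators expire together. We let them expire at successive times.

**Theorem 3.** *An LTL formula with $n$ temporal operators has a linear surrogate of dimension $N<2^{n+2}$. An APA with $n$ states and $d\le n$ priorities has one of dimension*

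$$
N\le(n+1)^d(d+1)^n\le(d+1)^{2n}.
$$

*On every finite labeled MC, these surrogates have the following properties.*

1. *For $\gamma<1$, temporal-difference learning converges almost surely to the unique solution, under the step-size conditions of Proposition 8.*
2. *There is a constant $C$, depending on the MC and the specification, such that $|V_\gamma(s)-P(s\models\varphi)|\le C(1-\gamma)$.*
3. *For $\gamma=1$, the equation together with the companion equation in (7) is solvable. All solutions have the same $U$, which gives $P(s\models\varphi)$ exactly.*

These dimensions are essentially optimal, even among surrogates with signed or unbounded coefficients. In the next statement the alphabet may grow with $n$.

**Theorem 4.** *There are LTL formulas of size $O(n)$ with $n$ temporal operators for which every linear surrogate has dimension at least $2^n-1$. For all large $n$ and all $2\le d\le n$, there is an APA with at most $n$ states and $d$ priorities for which every linear surrogate has dimension $d^{\Omega(n)}$. The constant in the exponent is absolute.*

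The exponential time hypothesis (ETH) implies that 3-SAT with $M$ variables cannot be decided in time $2^{o(M)}$ (Impagliazzo and Paturi, 2001).

**Corollary 5.** *For $2\le d\le n$, the probability that a finite MC with rational transition probabilities satisfies an APA can be computed in time $d^{O(n)}$ times a polynomial in the input size. Under ETH, it cannot be computed for all APAs in time $2^{o(n\log n)}$ times a polynomial, even when it is promised to be $0$ or $1$.*

Correct evaluation of each fixed policy does not prevent an optimizer from exploiting the surrogate with a policy that depends on $\gamma$. For LTL, a second discount factor prevents this.

**Theorem 6.** *An LTL formula with $n$ temporal operators has a surrogate of the form (2), with dimension $O(4^n)$ and discount factors $\gamma,\gamma_B<1$, whose value $V^\pi$ at $s_{\rm init}$ is defined for every policy $\pi$ and has the following properties on every finite labeled MDP.*

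1. *For each finite-memory policy, the Bellman equation has a unique solution, and $V^\pi$ tends to the satisfaction probability of $\pi$ as $\gamma,\gamma_B\to1$.*
2. *If $\gamma_B\to1$ and $(1-\gamma)/(1-\gamma_B)\to0$, then $\sup_\pi V^\pi\to P_{\max}$, where the supremum is over all history-dependent policies.*

The condition in part 2 is the one used by Bozkurt et al. (2020) on the doubly exponential product. Part 1 implies that, within any finite family of finite-memory policies, every surrogate maximizer also maximizes the satisfaction probability once both discount factors are close enough to $1$.

## 5 Methodology

We first describe a class of backward computations and derive their Bellman equations, for $\gamma<1$ and then for $\gamma=1$. We then construct these computations for LTL and for APAs. The detailed proofs are in the Appendix.

**Definition 7.** A *cascade* with $m$ phases consists of finite sets $X_0=\{*\},X_1,\dots,X_m$, reset maps $\rho_k:X_{k-1}\to X_k$, letter maps $f_{k,a}:X_k\to X_k$, and an output $g:X_m\to\{0,1\}$. Its dimension is $\sum_{k=1}^m|X_k|$. It *recognizes* $\varphi$ if, starting from $z_0\equiv*$, the limits

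$$
z_k(w)=\lim_{\ell\to\infty}f_{k,w[0:\ell)}\big(\rho_k\,z_{k-1}(w[\ell{:}])\big) \tag{3}
$$

exist for all $k$ and $w$, and $g(z_m(w))=1$ exactly when $w\models\varphi$.

Fix such a cascade and a finite labeled MC. Extend maps between finite sets linearly, so that they push distributions forward. On functions $U:S\to\mathbb R^{X_k}$, define

$$
(T_kU)(s)=f_{k,L(s)}\sum_{s'}P(s,s')U(s'),\qquad \|U\|=\max_s\|U(s)\|_1 .
$$

Both $T_k$ and $\rho_k$ have norm at most $1$. Let $U_0(s)$ be the unit mass at $*$. Let $\mu_k(s)$ be the law of $z_k(w)$ for the path started at $s$. Then $\sum_xg(x)\mu_m(s)(x)=P(s\models\varphi)$.

### 5.1 The case $\gamma<1$

Give phase $k$ a discount factor $\gamma_k<1$. The Bellman equation of the cascade is

$$
U_k=(1-\gamma_k)\rho_kU_{k-1}+\gamma_kT_kU_k\quad(1\le k\le m),\qquad V(s)=\sum_xg(x)U_m(s)(x). \tag{4}
$$

The value of each phase serves as the reward of the next. Substituting the equation for $U_{k-1}(s)$ into that for $U_k(s)$, in increasing order of $k$, puts (4) in the form (2).

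Let $\ell_1,\dots,\ell_m$ be independent of each other and of the path, with $\Pr(\ell_k=i)=(1-\gamma_k)\gamma_k^i$ for $i\ge0$. Define

$$
\Xi_0\equiv*,\qquad \Xi_k(w)=f_{k,w[0:\ell_k)}\big(\rho_k\,\Xi_{k-1}(w[\ell_k{:}])\big). \tag{5}
$$

After a transition $s\to s'$, the temporal-difference update with step size $\beta\in[0,1]$ is, simultaneously for all $k$,

$$
\hat U_k(s)\leftarrow(1-\beta)\hat U_k(s)+\beta\big[(1-\gamma_k)\rho_k\hat U_{k-1}(s)+\gamma_kf_{k,L(s)}\hat U_k(s')\big], \tag{6}
$$

where $\hat U_0=U_0$.

**Proposition 8.** *Equation (4) has a unique solution, and $U_k(s)$ is the law of $\Xi_k(w)$ for the path started at $s$.*

*Start (6) from any probability vectors. Suppose that each $s$ and $\beta$ is chosen from the past, and that $s'$ is then drawn from $P(s,\cdot)$. If the step sizes used at every state satisfy $\sum\beta=\infty$ and $\sum\beta^2<\infty$ almost surely, then $\hat U\to U$ almost surely.*

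### 5.2 The case $\gamma=1$

Without discounting, the phases of (4) decouple and the solution is not unique. We reconnect them by a companion equation with unknowns $h_k:S\to\mathbb R^{X_k}$:

$$
U_k=T_kU_k,\qquad U_k+h_k=\rho_kU_{k-1}+T_kh_k\qquad(1\le k\le m). \tag{7}
$$

**Proposition 9.** *System (7) has a solution, and every solution has $U_k=\mu_k$ for all $k$. If $h$ comes from any solution of (7), then the solution of the discounted equation (4) satisfies*

$$
\|U_m-\mu_m\|\le2\sum_{k=1}^m(1-\gamma_k)\|h_k\|. \tag{8}
$$

The companion equation plays the role of the BSCC condition of Xuan et al. (2024), but it does not refer to the graph.

**Remark.** The dependence of (8) on the MC cannot be removed. If $\alpha$ is reached with probability $p$ at each step, the probability of $\lozenge\alpha$ is discontinuous at $p=0$. The solution of any uniquely solvable equation (2) is continuous in $p$.

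### 5.3 Construction of the cascades

#### 5.3.1 When the objective is an LTL formula

Use one phase for each $\theta_k$. Let $X_k=\{0,1\}^k$, let $\rho_k$ append a $0$, and let $f_{k,a}$ consist of the first $k$ coordinates of $f_a$. The output is the last coordinate.

**Proposition 10.** *This cascade recognizes $\varphi$, with $z_m=\tau$. Its dimension is less than $2^{n+2}$.*

#### 5.3.2 When the objective is an alternating parity automaton

The fixed points of an APA depend on one another cyclically, so one pass no longer suffices. A finite number of passes does suffice, because a backward recursion on subsets of $Q$ has no strict chain of more than $n+1$ solutions.

We use registers $Z^1,\dots,Z^d\subseteq Q$. We also use two constants $Z^{d+1}$ and $Z^{d+2}$, equal to $Q$ for the even index and $\emptyset$ for the odd index. A set lies *between* $Z^{i+1}$ and $Z^{i+2}$ if it contains the odd-indexed one and is contained in the even-indexed one.

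A *configuration of level $j$* is a tuple $(Z^j,\dots,Z^d)$ in which each $Z^i$ lies between $Z^{i+1}$ and $Z^{i+2}$. Its sets form a chain in a fixed order, so there are at most $(d+1)^n$ configurations of each level. The only configuration of level $d+1$ is the empty tuple $*$.

The letter $a$ maps $(Z^j,\dots,Z^d)$ to $(\hat Z^j,\dots,\hat Z^d)$. Starting from $G_d^a$, compute for $i=d,d-1,\dots,j$

$$
\hat Z^i=G_i^a(Z^i,\dots,Z^i),\qquad
G_{i-1}^a(\cdot)=\begin{cases}\hat Z^i\cap G_i^a(\cdot,Z^i),& i\text{ even},\\ \hat Z^i\cup G_i^a(\cdot,Z^i),& i\text{ odd},\end{cases} \tag{9}
$$

where the dot stands for the first $i-1$ arguments. Downward induction shows that all values of $G_i^a$ lie between $\hat Z^{i+1}$ and $\hat Z^{i+2}$. Hence the result is again a configuration. Moreover, $\hat Z^i$ depends only on registers with index at least $i$.

There are two kinds of phases of level $j$. Both use the letter maps (9), and they differ in the reset.

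- $\mathsf{open}_j$ takes a configuration of level $j+1$ and adds $Z^j:=Z^{j+2}$.
- $\mathsf{copy}_j$ takes a configuration of level $j-1$, sets $Z^j:=Z^{j-1}$, and discards $Z^{j-1}$.

Both resets produce configurations. Define lists of phases by

$$
\mathcal S_1=\mathsf{open}_1,\qquad \mathcal S_j=\mathsf{open}_j,\ (\mathcal S_{j-1},\ \mathsf{copy}_j)^n\quad(j\ge2), \tag{10}
$$

where the exponent means repetition. The cascade is $\mathcal S_d$, with output $\mathbf 1\{q_0\in Z^d\}$.

**Proposition 11.** *This cascade recognizes the APA. Its dimension is at most $(n+1)^d(d+1)^n$.*

**Proof of Theorem 3.** Take the cascades of Propositions 10 and 11, and set every $\gamma_k=\gamma$. Proposition 8 gives uniqueness and part 1. Proposition 9 gives parts 2 and 3. Finally, $(1+x)^{1/x}$ is decreasing, so $(n+1)^d\le(d+1)^n$ for $d\le n$. ∎

### 5.4 Lower bounds

For LTL, a rank argument suffices. For an APA, the truth vector of a suffix has only $2^n$ possible values, so that argument cannot give $d^{\Omega(n)}$. We instead use priorities to compare numbers in a block that is repeated forever.

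Write $[k]=\{1,\dots,k\}$. A *threshold formula* is a conjunction of disjunctions of literals $y_i\ge v$, where $i\in[2r]$ and $v\in[k]$.

**Lemma 12.** *There is an APA with $2r+2k+3$ states, $2k+2$ priorities, and $O(rk)$ letters with the following property. Each threshold formula $C$ has an encoding $\mathrm{test}(C)$, and each $y\in[k]^{2r}$ has an encoding $\mathrm{data}(y)$, both of linear length, such that*

$$
\mathrm{test}(C_0)\,\mathrm{data}(y^0)\,\mathrm{test}(C_1)\,\mathrm{data}(y^1)\cdots
$$

*is accepted exactly when $y^j$ satisfies $C_j$ for infinitely many $j$. All test words begin with the same letter. A data word consists of two letters per coordinate, and the coordinates may appear in any order.*

A random test can encode any nonempty subset of $[k]^r$, whereas equation (2) summarizes the test by $N^2+N$ real numbers. Counting the sign patterns of rational functions of these numbers proves Theorem 4.

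### 5.5 Optimization over all policies

Let $\mathcal U$ be the set of until subformulas of an LTL formula. Say that $\psi\,\mathsf U\,\chi$ is *discharged* at $(a,x)$ if $[\psi\,\mathsf U\,\chi]=0$ or $[\chi]=1$. Let $D_a(x)\subseteq\mathcal U$ be the set of discharged formulas.

Append two phases to the LTL cascade, both on $\{0,1\}^m\times2^{\mathcal U}$.

- Phase $m+1$ has reset $x\mapsto(x,\emptyset)$ and letter maps $(x,F)\mapsto(f_a(x),F\cup D_a(x))$.
- Phase $m+2$ has the identity as reset and letter maps $(x,F)\mapsto(f_a(x),F)$.

The output is $1$ when $x(\varphi)=1$ and $F=\mathcal U$. Phase $m+1$ uses the discount factor $\gamma_B$, and all other phases use $\gamma$. For any policy, define

$$
V^\pi=\Pr\nolimits^\pi\big(g(\Xi_{m+2}(w))=1\big),
$$

where the policy does not observe the lengths $\ell_k$. For a finite-memory policy this is the value of (4), by Proposition 8.

The added phases require all until formulas to be discharged in a short window at a random time. The proof of Theorem 6 shows that success in such a window can be reproduced infinitely often by a single policy.

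## 6 Conclusion

Policy evaluation for LTL admits a Bellman equation with a unique solution that needs neither determinization nor BSCC detection. Its optimal dimension is $\Theta(2^n)$ for LTL and $d^{\Theta(n)}$ for alternating parity automata. For LTL, a singly exponential surrogate also preserves optimal values.

These results shrink the evaluation equation but do not shrink the memory that an optimal policy may need. Exact optimization for LTL remains 2EXPTIME-complete (Courcoubetis and Yannakakis, 1995). We leave open whether Theorem 6 extends to alternating parity automata with dimension $d^{O(n)}$.

## Appendix

### Proof of Proposition 8

Since $\|\gamma_kT_k\|<1$, equation (4) determines $U_1,\dots,U_m$ in turn:

$$
U_k=A_k\rho_kU_{k-1},\qquad A_k:=(1-\gamma_k)(I-\gamma_kT_k)^{-1}=\sum_{\ell\ge0}(1-\gamma_k)\gamma_k^\ell T_k^\ell. \tag{11}
$$

Let $\zeta(w)\in X_k$ be measurable, possibly with independent randomization, and let $\nu(s)$ be its law from $s$. The Markov property and induction on $\ell$ give

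$$
\text{the law of }f_{k,w[0:\ell)}\big(\zeta(w[\ell{:}])\big)\text{ from }s\text{ is }(T_k^\ell\nu)(s). \tag{12}
$$

By (5), (11), (12), and induction on $k$, the law of $\Xi_k$ is $U_k$.

For the learning claim we use Bertsekas and Tsitsiklis (1996, Proposition 4.4). It states that an asynchronous stochastic iteration with the stated step sizes converges almost surely to the fixed point of its mean map, if that map is a contraction in a weighted maximum norm and the noise is bounded with conditional mean zero.

Put $v(s,k,E)=\sum_{x\in E}\hat U_k(s)(x)$ for $E\subseteq X_k$. In these coordinates, the target of (6) is

$$
(1-\gamma_k)\,v(s,k-1,\rho_k^{-1}E)+\gamma_k\,v(s',k,f_{k,L(s)}^{-1}E),
$$

where $v(s,0,\cdot)$ is fixed. Give the coordinates of phase $k$ the weight $k$. Since

$$
(1-\gamma_k)(k-1)+\gamma_kk\le k\Big(1-\frac{1-\gamma_k}{m}\Big),
$$

the mean map is a contraction in the weighted maximum norm. Its fixed point is the one induced by $U$. The iterates remain probability vectors, so the noise is bounded, and it has conditional mean zero. ∎

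### Proof of Proposition 9

Put $b_k=\rho_k\mu_{k-1}$. By (3), (12), and bounded convergence, $T_k^\ell b_k\to\mu_k$. Hence $T_k\mu_k=\mu_k$. Each $b_k-T_k^\ell b_k$ lies in the range of $I-T_k$, which is closed because the dimension is finite. Therefore $b_k-\mu_k=(I-T_k)h_k$ for some $h_k$. This gives a solution of (7).

Conversely, take any solution and suppose inductively that $U_{k-1}=\mu_{k-1}$. Then $U_k=b_k-(I-T_k)h_k$. Apply $T_k^\ell$ and average over $0\le\ell<K$. Since $U_k=T_kU_k$,

$$
U_k=\frac1K\sum_{\ell<K}T_k^\ell b_k-\frac{h_k-T_k^Kh_k}{K}.
$$

The right side tends to $\mu_k$, so $U_k=\mu_k$.

Now let $U$ solve (4). We have $\|A_k\|\le1$, $A_k\mu_k=\mu_k$, and $A_k(I-T_k)=(1-\gamma_k)(I-A_kT_k)$. Thus

$$
U_k-\mu_k=A_k\rho_k(U_{k-1}-\mu_{k-1})+(1-\gamma_k)(I-A_kT_k)h_k .
$$

Taking norms and summing over $k$ gives (8). ∎

### Proof of Proposition 10

We show by induction that $z_k(w)$ consists of the first $k$ coordinates of $\tau(w)$. In (3), the first $k-1$ coordinates are correct at position $\ell$. By (1), they are correct at all earlier positions.

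If $\theta_k$ is not an until formula, its coordinate is therefore correct at position $0$ whenever $\ell\ge1$. If $\theta_k=\psi\,\mathsf U\,\chi$, its coordinate starts from $0$. It equals $1$ at position $0$ exactly when $\chi$ holds at some $i<\ell$ and $\psi$ holds at all positions before $i$. This converges to the truth value of $\theta_k$.

The dimension is $\sum_{k=1}^m2^k<2^{n+2}$. ∎

### Proof of Proposition 11

We first record two facts about nested fixed points.

**Lemma 13.** *Let $G$ be monotone and $W=\operatorname{fix}G$.*

1. *$W=G(W,\dots,W)$.*
2. *If $W\subseteq Y$, then $\operatorname{fix}(Y\cap G)=W$. If $Y\subseteq W$, then $\operatorname{fix}(Y\cup G)=W$.*

*Proof.* We use induction on the number of arguments. Both claims are immediate when there are none. Part 1 follows by applying the induction hypothesis to $W=\Phi(W)=\operatorname{fix}G(\cdot,W)$.

For part 2, let $W'=\operatorname{fix}(Y\cap G)\subseteq W$ and $\Phi'(Z)=\operatorname{fix}(Y\cap G(\cdot,Z))$. For $Z\subseteq W$ we have $\Phi(Z)\subseteq W\subseteq Y$, so $\Phi'(Z)=\Phi(Z)$ by induction. Hence $W$ is a fixed point of $\Phi'$, and $W'$ is a fixed point of $\Phi$. The first fact gives $W\subseteq W'$ when the outer fixed point is greatest, and the second gives it when the outer fixed point is least. The argument covers both kinds of fixed point, so reversing the order proves the statement for unions. ∎

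Fix a word $w$. Say that a phase *settles* if its limit (3) exists on every suffix $w[t{:}]$. Each register then holds a sequence $Z^i=(Z_t^i)_{t\ge0}$. Passing to the limit shows that the configuration at time $t$ is the image under $w_t$ of the configuration at time $t+1$. We call such register sequences *consistent*.

A phase of level $j$ leaves consistent registers above $j$ unchanged. Indeed, its reset does not touch them, and their recursion does not involve lower registers. Given these registers, define

$$
\mathbf G_j(Y^1,\dots,Y^j)_t=G_j^{w_t}(Y^1_{t+1},\dots,Y^j_{t+1}),
$$

where (9) is evaluated with the higher registers at time $t+1$. We prove the following by induction on $j$.

**Claim.** *If the registers above $j$ are consistent, then all phases of $\mathcal S_j$ settle, and afterwards $Z^j=\operatorname{fix}\mathbf G_j$.*

Write

$$
W=\operatorname{fix}\mathbf G_j,\qquad \Delta(Y)=\mathbf G_j(Y,\dots,Y),\qquad \Phi(Y)=\operatorname{fix}\mathbf G_j(\cdot,Y).
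$$

By Lemma 13, $\Delta(W)=W$. We give the argument for even $j$. For odd $j$, reverse all inclusions and exchange intersections with unions.

*Step 1: one phase.* Suppose that a reset puts into register $j$ a sequence $H$ with

$$
W\subseteq H,\qquad \Delta(H)\subseteq H. \tag{13}
$$

Reading $\ell$ letters backward from time $t+\ell$ gives $(\Delta^\ell H)_t$. These finite sets decrease in $\ell$, so they are eventually equal to some $Y_t$. Thus the phase settles. Consistency gives $Y=\Delta(Y)$, and monotonicity gives $W\subseteq Y\subseteq H$.

The reset of $\mathsf{open}_j$ satisfies (13), since all values of $\mathbf G_j$ are contained in $Z^{j+2}$. Let $Y^{(0)}$ be the result of that phase.

For $j=1$, the dual of this step gives a fixed point of $\Delta$ contained in its least fixed point $W$. That fixed point equals $W$, which proves the base case.

*Step 2: one round.* Suppose that register $j$ holds $Y=\Delta(Y)\supseteq W$. By (9), $\mathbf G_{j-1}=Y\cap\mathbf G_j(\cdot,Y)$. By the induction hypothesis, the phases of $\mathcal S_{j-1}$ settle and produce

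$$
H=\operatorname{fix}\big(Y\cap\mathbf G_j(\cdot,Y)\big)\subseteq Y\cap\Phi(Y).
$$

We verify (13). Since $\Phi(W)=W\subseteq Y$, monotonicity and part 2 of Lemma 13 give

$$
H\supseteq\operatorname{fix}\big(Y\cap\mathbf G_j(\cdot,W)\big)=W.
$$

Since $H\subseteq Y$, monotonicity and part 1 give

$$
\Delta(H)\subseteq\Delta(Y)\cap\mathbf G_j(H,\dots,H,Y)=\mathbf G_{j-1}(H,\dots,H)=H.
$$

So Step 1 applies to $\mathsf{copy}_j$. The $n$ rounds therefore produce fixed points $Y^{(1)},\dots,Y^{(n)}$ of $\Delta$ with

$$
W\subseteq Y^{(i+1)}\subseteq Y^{(i)}\cap\Phi(Y^{(i)}).
$$

*Step 3: $n$ rounds suffice.* If $Y^{(i+1)}=Y^{(i)}$, then $Y^{(i)}\subseteq\Phi(Y^{(i)})$. Since $W$ is the greatest fixed point of $\Phi$, this forces $Y^{(i)}=W$. Hence, if $Y^{(n)}\ne W$, we have a strict chain

$$
Y^{(0)}\supsetneq Y^{(1)}\supsetneq\cdots\supsetneq Y^{(n)}\supsetneq W
$$

of fixed points of $\Delta$.

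Two fixed points of $\Delta$ that agree at one time agree at all earlier times. Distinct fixed points therefore differ at all sufficiently large times. At a large time, the displayed chain gives a strict chain of $n+2$ subsets of $Q$, which is impossible. This proves the claim.

The claim for $j=d$ and Lemma 1 show that the cascade recognizes the APA. The length $m_j$ of $\mathcal S_j$ satisfies $m_1=1$ and $m_j=1+n(m_{j-1}+1)$, so $m_j\le(n+1)^j$. Each phase has at most $(d+1)^n$ configurations. ∎

### Proof of Lemma 12

The states and priorities are as follows, where $i\in[2r]$ and $v\in[k]$. The initial state is $\mathsf{home}$.

| State | $\mathsf{home}$ | $\mathsf{claim}$ | $\mathsf{pick}$ | $e_i$ | $o_v$ | $p_v$ |
|---|---|---|---|---|---|---|
| Priority | $1$ | $2$ | $1$ | $1$ | $2v+1$ | $2v+2$ |

In the manner of Sakoda and Sipser (1978), letters describe transitions. The letter $\langle q\to\theta\rangle$ gives $q$ the transition formula $\theta$ and keeps every other state in place.

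The word $\mathrm{test}(C)$ begins with $\langle\mathsf{home}\to\mathsf{home}\vee\mathsf{claim}\rangle$ and ends with $\langle\mathsf{claim}\to\mathsf{home}\rangle$. In between, each clause contributes the following letters, in order:

1. $\langle\mathsf{claim}\to\mathsf{claim}\wedge\mathsf{pick}\rangle$;
2. $\langle\mathsf{pick}\to\mathsf{pick}\vee o_v\rangle\langle o_v\to e_i\rangle$ for each of its literals $y_i\ge v$;
3. $\langle\mathsf{pick}\to\mathrm{false}\rangle$.

The word $\mathrm{data}(y)$ contains $\langle e_i\to p_{y_i}\rangle\langle p_{y_i}\to\mathsf{home}\rangle$ for each $i$.

A block $\mathrm{test}(C)\,\mathrm{data}(y)$ that is entered at $\mathsf{home}$ is left at $\mathsf{home}$, unless Eve loses inside it. If Eve does not claim, the highest priority in the block is $1$. If she claims and Adam challenges no clause, it is $2$. If he challenges a clause, she must select one of its literals $y_i\ge v$ or lose. The highest priority is then $\max(2v+1,2y_i+2)$, which is even exactly when the literal is true.

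If infinitely many blocks are satisfied, Eve claims exactly those blocks and selects true literals. Every block maximum is then $1$ or even, and infinitely many are even, so she wins. Otherwise, Adam challenges a false clause in every unsatisfied block that she claims. She then loses outright, or all late block maxima are odd. ∎

### Proof of Theorem 4

*LTL.* Take $\varphi=\bigwedge_{i=1}^n(\alpha_i\leftrightarrow\bigcirc\alpha_i)$, counting each $\bigcirc\alpha_i$ once. For letters $a,b$, consider the deterministic MC that produces $ab\,\emptyset^\omega$. Its surrogate value is

$$
c^\top r_a+c^\top M_aU_b,
$$

where $U_b$ is the solution at the initial state of the MC producing $b\,\emptyset^\omega$. These values form a $2^n\times2^n$ matrix of rank at most $N+1$. The matrix tends to the identity as $\gamma\to1$, so $N\ge2^n-1$.

*Few priorities.* The same property with $r$ propositions is recognized by an APA with $2r+1$ states and one priority. Its initial state branches universally to states that each remember one bit and check it at the next letter. This gives $2^{\Omega(n)}$, which suffices for $d<8$.

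*Many priorities.* Let $d\ge8$ and $n\ge12$. Apply Lemma 12 with $k=\lfloor d/4\rfloor$ and $r=\lfloor n/8\rfloor$. The automaton has at most $n$ states and $d$ priorities, and $K:=k^r=d^{\Omega(n)}$.

For $y\in[k]^r$, put

$$
\bar y=(y_1,\dots,y_r,\ k+1-y_1,\dots,k+1-y_r).
$$

For $x\in[k]^r$, let $C_x$ be the threshold formula stating that the data is at least $\bar x$ in every coordinate. Then $\bar y$ satisfies $C_x$ exactly when $x=y$.

For a nonempty $E\subseteq[k]^r$ and $y\in[k]^r$, build an MC as follows. Its initial state $s_0$ carries the common first letter of the test words. The chain chooses $x\in E$ uniformly and spells the rest of $\mathrm{test}(C_x)$. All branches merge at a state $s_1$, from which the chain spells $\mathrm{data}(\bar y)$ and returns to $s_0$. By Lemma 12, the satisfaction probability is $\mathbf 1\{y\in E\}$.

There are finitely many such chains. Fix $\gamma$ so that the surrogate error is less than $1/2$ on all of them. Every cycle passes through $s_0$ and $s_1$, so eliminating the other states from (2) gives the equivalent system

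$$
U(s_0)=u_E+A_EU(s_1),\qquad U(s_1)=v_y+B_yU(s_0).
$$

Here $u_E,A_E$ depend only on $E$, and $v_y,B_y$ depend only on $y$. Uniqueness of the solution implies $\det(I-A_EB_y)\ne0$.

For each $y$, consider the following polynomial in the $\nu=N^2+N$ entries of $(u,A)$:

$$
F_y(u,A)=\det(I-AB_y)\Big[c^\top\operatorname{adj}(I-AB_y)(u+Av_y)-\tfrac12\det(I-AB_y)\Big].
$$

Its degree is at most $2N$. At $(u_E,A_E)$ it equals $\det(I-A_EB_y)^2\,(V_\gamma(s_0)-\frac12)$. This is positive for $y\in E$ and negative otherwise. The $K$ polynomials therefore realize at least $2^K-1$ strict sign patterns.

Warren (1968, Theorem 3) states that $K\ge\nu$ real polynomials of degree at most $D$ in $\nu$ variables realize at most $(4eDK/\nu)^\nu$ strict sign patterns. Hence either $\nu>K$ or $2^{K-1}\le(4eK)^\nu$. In both cases

$$
2N^2\ge\nu\ge\frac{K-1}{\log_2(4eK)},
$$

so $N=d^{\Omega(n)}$. ∎

### Proof of Corollary 5

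For the upper bound, form (7) for the cascade of Proposition 11 and find any solution by Gaussian elimination. There are at most $2|S|(d+1)^{2n}$ unknowns, and Proposition 9 gives correctness.

For the lower bound, take a 3-CNF formula with $M$ variables. Split the variables into $r=\lceil M/b\rceil$ groups of size $b=\lceil\frac12\log_2M\rceil$, adding unused variables if needed. Encode an assignment as $y\in[k]^r$, where $k=2^b\le2\sqrt M$.

Each clause forbids at most $k^3$ combinations of values of at most three coordinates. The condition $y_i\ne v$ is equivalent to

$$
\bar y_i\ge v+1\quad\text{or}\quad\bar y_{r+i}\ge k+2-v,
$$

where a literal with threshold $k+1$ is omitted. The formula is therefore equivalent to a threshold formula $C$ in $\bar y$ of polynomial size.

Let an MC repeatedly spell $\mathrm{test}(C)$ followed by $\mathrm{data}(\bar y)$ for a fresh uniform $y$. It writes coordinates $i$ and $r+i$ consecutively, so it has polynomial size. By Lemma 12, its satisfaction probability is $1$ if the formula is satisfiable and $0$ otherwise.

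The APA has $n=O(M/\log M)$ states and at most $n$ priorities. An algorithm with running time $2^{o(n\log n)}$ times a polynomial would decide 3-SAT in time $2^{o(M)}$. ∎

### Proof of Theorem 6

We use the standard correctness property of the LTL tableau.

**Lemma 14.** *Suppose that $x_j=f_{w_j}(x_{j+1})$ for all $j$, and that every formula in $\mathcal U$ belongs to $D_{w_j}(x_{j+1})$ for infinitely many $j$. Then $x_j=\tau(w[j{:}])$ for all $j$.*

*Proof.* Suppose that the first $k-1$ coordinates are correct everywhere. If $\theta_k$ is not an until formula, they determine coordinate $k$ correctly. If it is an until formula, unrolling its recursion shows that the coordinate is $1$ wherever $\theta_k$ is true. The coordinate is therefore correct wherever $\theta_k$ is discharged. By (1), correctness propagates from these positions to all earlier ones. ∎

*Part 1.* Along the actual truth vectors, each until formula is discharged somewhere: either it is false initially, or its right side eventually holds. Thus $z_{m+1}(w)=z_{m+2}(w)=(\tau(w),\mathcal U)$, and the extended cascade recognizes $\varphi$. Its dimension is less than $2^{n+2}+4^{n+1}$. Propositions 8 and 9 now give part 1.

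*Part 2.* Applying part 1 to an optimal finite-memory policy gives $\liminf\sup_\pi V^\pi\ge P_{\max}$.

For the converse, take a sequence of discount factors with $(1-\gamma)/(1-\gamma_B)\to0$ and a sequence of policies with $V^\pi\to p$. We suppress the index of the sequence and show that $p\le P_{\max}$. Put

$$
\kappa=\big\lceil((1-\gamma)(1-\gamma_B))^{-1/2}\big\rceil,\qquad\text{so that}\qquad \gamma^\kappa\to1,\quad\gamma_B^\kappa\to0.
$$

*Step 1: a process of blocks.* In (5), let $t=\ell_{m+2}$ and $T=t+\ell_{m+1}+\ell_m$. The last three phases all apply $f_a$ to the truth vector. They compute

$$
x_T=\rho_m\Xi_{m-1}(w[T{:}]),\qquad x_j=f_{w_j}(x_{j+1})\quad(j<T).
$$

Set $x_j=0$ for $j>T$. The sequence $(x_j)$ depends on $(t,\ell_{m+1},\ell_m)$ only through $T$. Let

$$
R=\{x: f_{w[0:t)}(x)(\varphi)=1\}.
$$

By (1), $w\models\varphi$ exactly when $\tau(w[t{:}])\in R$. The output of the cascade is $1$ exactly when $x_t\in R$ and every until formula is discharged at some position in $[t,t+\ell_{m+1})$.

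The *summary* of a finite word $u$ is the pair of maps $e=(e',e'')$, where $e'=f_u$, and $e''(x)$ is the set of until formulas discharged while reading $u$ backward from $x$. There are finitely many summaries.

Put $t_j=t+j\kappa$. Let $\sigma_j$ be the MDP state at time $t_j$, let $e_j$ be the summary of $w[t_j{:}t_{j+1})$, and let $\xi_j=x_{t_j}$. The variables

$$
R,\quad(\sigma_j,e_j,\xi_j)_{j\ge0}
$$

take values in a fixed countable product of finite sets. By compactness, their joint law converges weakly along a subsequence to a law $\lambda$. Probabilities of events involving finitely many coordinates converge as well.

*Step 2: properties of the limit.*

(a) *Under $\lambda$, almost surely $\xi_j=e_j'(\xi_{j+1})$ for all $j$.* Before the limit, this holds when $\ell_m\ge(j+1)\kappa$, which has probability $\gamma^{(j+1)\kappa}\to1$.

(b) *Under $\lambda$, the sequence $(\sigma_j,e_j,\xi_j)$ is stationary.* The map $(t,\ell_m)\mapsto(t+\kappa,\ell_m-\kappa)$ is a probability-preserving bijection from $\{\ell_m\ge\kappa\}$ onto $\{t\ge\kappa\}$. It preserves $T$ and shifts the sequence by one block. Before the limit, the laws of the sequence and its shift therefore differ in total variation by at most $1-\gamma^\kappa\to0$.

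(c) *The event $\mathcal E=\{\xi_0\in R,\ e_0''(\xi_1)=\mathcal U\}$ satisfies $\lambda(\mathcal E)\ge p$.* Before the limit, $\mathcal E$ holds whenever the output is $1$ and $\ell_{m+1}\le\kappa\le\ell_m$. These inequalities hold with probability tending to $1$.

(d) *Let $\operatorname{val}(s,R)$ be the supremum over policies started at $s$ of the probability that $\tau(w)\in R$. Then $\mathbb E_\lambda\operatorname{val}(\sigma_0,R)\le P_{\max}$.* Indeed, a policy can draw $t$, follow $\pi$ for $t$ steps, and then switch to a nearly optimal policy for $(\sigma_0,R)$. This proves the inequality before the limit, and it passes to $\lambda$.

By (b) and the Poincaré recurrence theorem, almost surely on $\mathcal E$,

$$
e_j''(\xi_{j+1})=\mathcal U\quad\text{for infinitely many }j. \tag{14}
$$

*Step 3: a policy that imitates the limit.* Consider a value of

$$
(R,\sigma_0,e_0,\sigma_1,\dots,e_{j-1},\sigma_j) \tag{15}
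$$

with positive $\lambda$-probability. Before the limit, (15) is determined by $t$ and the history up to time $t_j$. It does not involve the vectors $\xi_i$, which depend on the future.

The conditional law of $(e_j,\sigma_{j+1})$ given (15) is therefore generated by a policy that runs for $\kappa$ steps from $\sigma_j$. That policy privately samples $t$ and the past of $\pi$ from their conditional distribution, and then continues as $\pi$ would. These conditional laws converge to the one under $\lambda$. Hence the conditional law under $\lambda$ can be approximated arbitrarily well by running some policy from $\sigma_j$ for a positive finite number of steps.

Fix $\varepsilon>0$ and a value of $(R,\sigma_0)$ with positive $\lambda$-probability. Build a policy from $\sigma_0$ block by block. In block $j$, it uses such an approximation with total variation error at most $\varepsilon2^{-j-1}$. If its summarized history has $\lambda$-probability zero, it acts arbitrarily. By successive couplings, its whole sequence of summaries and block-end states agrees with a sample from $\lambda(\cdot\mid R,\sigma_0)$ with probability at least $1-\varepsilon$.

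Suppose that the two sequences agree, and that the sample lies in $\mathcal E$ and satisfies (a) and (14). By (a), the vectors $\xi_j$ extend inside the blocks to a solution of the backward recursion on the word $w'$ produced by the policy. By (14), every until formula is discharged infinitely often. Lemma 14 gives $\tau(w')=\xi_0\in R$. Therefore

$$
\operatorname{val}(\sigma_0,R)\ge\lambda(\mathcal E\mid R,\sigma_0)-\varepsilon .
$$

Take expectations, let $\varepsilon\to0$, and use (c) and (d). This gives $p\le\lambda(\mathcal E)\le P_{\max}$. ∎
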